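\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\FI}{FI}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\LSI}{LSI}
\DeclareMathOperator{\PI}{PI}
\DeclareMathOperator{\avg}{avg}

\title{Near-Optimal Conditional Mixing in Total Variation\\ for Non-log-concave Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A slowly mixing MCMC algorithm can still be accurate conditionally on a set $S$ where the target satisfies a log-Sobolev inequality. Existing guarantees of this kind pass through the Fisher information. We show that this route is lossy in total variation, quadratically in the accuracy and exponentially in the initial KL divergence $K_0$. Let $\kappa$ be the local condition number, and ask for conditional error $\varepsilon$ on every such set that receives mass more than $\delta$. The averaged proximal sampler needs $\tilde O(\kappa/(\delta\varepsilon))$ iterations, where the Fisher information gives $O(\kappa K_0/(\delta\varepsilon^2))$. We prove a matching query lower bound, up to logarithms, once $\kappa$ and $1/\varepsilon$ are at least polylogarithmic. For Langevin Monte Carlo with $K_0=\tilde O(d)$, we reduce the number of steps from $\tilde O(\kappa^2d^2/(\delta^2\varepsilon^4))$ to $\tilde O(\kappa^2\sqrt d/(\delta^2\varepsilon^2))$. The method also covers local Poincar\'e inequalities and Gibbs sampling.
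\end{abstract}

\section{Introduction}

Consider sampling from $\pi\propto e^{-V}$ on $\R^d$, where $\nabla V$ is $L$-Lipschitz. Langevin Monte Carlo (LMC) converges quickly when $\pi$ satisfies a log-Sobolev inequality (LSI) \cite{VW}, but it may need exponential time to move between separated modes. Cheng, Wang, Zhang and Zhu \cite{CWZZ} showed that a useful guarantee survives. If the conditional distribution $\pi|S$ satisfies an LSI with constant $\alpha$, then after polynomially many steps the averaged law $\mu$ of LMC either puts little mass on $S$, or has $\mu|S$ close to $\pi|S$.

Their proof combines the Fisher information bound of \cite{BCESZ} with the inequality
\begin{equation}\label{eq:fi-route}
2\mu(S)\TV(\mu|S,\pi|S)^2\le \mu(S)\KL(\mu|S\,\|\,\pi|S)\le \FI(\mu\|\pi)/\alpha .
\end{equation}
Better Fisher information bounds, such as that of Chewi and Wibisono \cite{CW}, therefore give better conditional mixing. However, even for the exact diffusion run for time $t$, the available bound on the Fisher information is $K_0/t$, where $K_0$ is the initial KL divergence. Thus \eqref{eq:fi-route} gives a total variation rate of $\sqrt{K_0/t}$, and $K_0$ is typically of order $d$. This leads to the question:
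\begin{quote}
\emph{What is the true cost of conditional mixing, and does the Fisher information capture it?}
\end{quote}

We control the conditional error by a different quantity, the distance $\TV(\mu,\mu P)$ by which one step of a reversible kernel $P$ moves $\mu$. For a time average this distance telescopes, whatever the initialization. We show that the conditional error is nearly \emph{linear} in it. Table~\ref{tab} lists the resulting rates.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Algorithm & Gradient queries & Source\\
\midrule
LMC & $\kappa^2dK_0/(\delta^2\varepsilon^4)$ & \cite{CWZZ}, step size optimized\\
LMC & $\kappa^2\sqrt d/(\delta\varepsilon)^2+\kappa^{3/2}\sqrt{K_0}/(\delta\varepsilon)^{3/2}$ & Theorem~\ref{thm:lmc}\\
Proximal sampler & $\mathsf q\,\kappa K_0/(\delta\varepsilon^2)$ & \cite{CW} with \eqref{eq:fi-route}\\
Proximal sampler & $\mathsf q\,\kappa/(\delta\varepsilon)$ & Theorem~\ref{thm:prox}\\
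Any algorithm & at least $\kappa/(\delta\varepsilon)$ & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\caption{Cost, up to logarithms, of ensuring $\mu(S)\le\delta$ or $\TV(\mu|S,\pi|S)\le\varepsilon$ under a local LSI. Here $\kappa=\max\{1,L/\alpha\}$, and $\mathsf q$ is the cost of one well-conditioned log-concave sample.}
\label{tab}
\end{table}

\subsection{Main Contributions}
\begin{enumerate}
\item We bound the conditional error of an arbitrary distribution by its one-step movement (Theorem~\ref{thm:residual}). Under a local LSI, the KL divergence enters only through its logarithm.
\item For LMC under a local LSI, we improve the total variation guarantee of \cite[Corollary 1]{CWZZ} in $d$, $K_0$ and $\varepsilon$ at once (Theorem~\ref{thm:lmc}).
\item For LMC under a local Poincar\'e inequality, with $\delta=\varepsilon$, we improve the $\varepsilon^{-12}$ of \cite[Corollary 2]{CWZZ} to $\varepsilon^{-4}$. We also replace the initial $\chi^2$ divergence by its logarithm, and remove the dissipativity and Lipschitz Hessian assumptions.
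\item We show that the proximal sampler has conditional error $\tilde O(\kappa/T)$ after $T$ steps (Theorem~\ref{thm:prox}). Up to logarithms, the resulting joint dependence on $\kappa,\delta,\varepsilon$ is optimal among algorithms that are not told $S$ (Theorem~\ref{thm:lower}).
\item We obtain the same $1/T$ rate for Gibbs sampling from any starting state (Theorem~\ref{thm:gibbs}).
\end{enumerate}

Our upper bounds are in total variation, and hence also hold for the squared Hellinger distance. Corollary 1 of \cite{CWZZ} is stated in KL divergence. We do not improve it in that divergence, and the KL analogues of our bounds are false (Section~\ref{sec:lower}). Our lower bound holds for all three distances.

\section{Related Work}

Balasubramanian et al.\ \cite{BCESZ} proposed the Fisher information as a stationarity measure for sampling, and Cheng et al.\ \cite{CWZZ} turned it into conditional mixing. Chewi and Wibisono \cite{CW} obtained the averaged Fisher information rate $O(LK_0/T)$ for the proximal sampler of \cite{LST,CCSW}. Each step of that sampler is a well-conditioned log-concave problem, which can now be solved with $\tilde O(d^{1/5})$ queries \cite{CCLZ}, or with subpolynomially many \cite{OpenAI,Guo}. These advances reduce the factor $\mathsf q$ in Table~\ref{tab}; we reduce the factor that multiplies it. On finite spaces, Liu et al.\ \cite{LMRRW} study distributions with small entropy dissipation, and Jayakumar et al.\ \cite{JLMV} control single-site conditionals under a strong form of approximate stationarity.

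When $S$ is the whole space, a bound like Theorem~\ref{thm:residual} follows from the classical estimate $\TV(\mu,\pi)\le n\TV(\mu,\mu P)+\TV(\mu P^n,\pi)$; see \cite{GM} for related perturbation bounds. That argument needs global mixing. We instead adapt the truncation method for elliptic equations with $L^1$ data \cite{BG}, together with the slicing technique for functional inequalities \cite{BCLS}. Level sets of averaged random walks are used in a similar spirit in local graph partitioning \cite{ACL}.

Our LMC analysis follows the weak error method \cite{TT,MST}. A first-order $\sqrt d$ bias bound without third derivatives was proved by Pedrotti and Whalley \cite{PW}, in Wasserstein distance and under strong convexity. Hiding a well is a standard way to prove sampling lower bounds. It is used for the Fisher information in \cite{CGLL}, and for an $\Omega(\kappa)$ bound under a global LSI in \cite{ZS}. The additional factor $1/(\delta\varepsilon)$ in our lower bound comes from the choice of the sets $S$.

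\section{Conditional Mixing from Approximate Stationarity}

Throughout, $C$ and $c$ are positive universal constants, $\TV(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$, and $S$ is a measurable set with $\pi(S)>0$. We write $\Ent_\nu[u]=\int u\log u\dd\nu-(\int u\dd\nu)\log\int u\dd\nu$.

\begin{definition}[Conditional error]
The conditional error of $\mu$ on $S$ is
\[
\Err_S(\mu)=\sup_{E\subseteq S}\big|\mu(E)-\mu(S)\pi(E|S)\big|=\mu(S)\TV(\mu|S,\pi|S).
\]
We call $\mu$ \emph{$(\delta,\varepsilon)$-mixed on $S$} if $\mu(S)\le\delta$ or $\TV(\mu|S,\pi|S)\le\varepsilon$.
\end{definition}

If $\Err_S(\mu)\le\delta\varepsilon$, then $\mu$ is $(\delta,\varepsilon)$-mixed on $S$. Also $|\Err_S(\mu)-\Err_S(\nu)|\le2\TV(\mu,\nu)$.

Let $P$ be a Markov kernel that is reversible for $\pi$, let $Q$ be either $P$ or the identity, and let $A\ge1$. We use the following two conditions:
\begin{align}
\pi(S)\Ent_{\pi|S}[Qu]&\le A\int(u-Pu)\log u\dd\pi &&\text{for all bounded $u$ with $\inf u>0$},\tag{L}\label{eq:L}\\
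\pi(S)\Var_{\pi|S}[Qu]&\le A\int(u-Pu)\,u\dd\pi &&\text{for all bounded $u$}.\tag{P}\label{eq:P}
\end{align}
The integrals on the right are over the whole space. We take $Q=P$ on $\R^d$, where one step makes $u$ differentiable, and the identity on finite spaces.

\begin{theorem}\label{thm:residual}
Let $\mu$ have density $f$ with respect to $\pi$. Suppose $\TV(\mu,\mu P)\le r$ with $r>0$, and put $\theta=Ar$.
\begin{enumerate}
\item[(i)] If \eqref{eq:L} holds and $\KL(\mu\|\pi)\le K$, then $\Err_S(\mu)\le C\theta\log\big(e+(1+K)/\theta\big)$.
\item[(ii)] If \eqref{eq:P} holds and $\int f^{4/3}\dd\pi\le e^R$, then $\Err_S(\mu)\le C\theta\big(R+\log(e+1/\theta)\big)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:residual}. Its starting point is that every truncation of $f$ is nearly as stationary as $f$. Applying \eqref{eq:P} to truncations shows that each dyadic scale of the deviation of $f$ from its median contributes $O(\theta)$ to the error. Under \eqref{eq:L}, a whole range of the form $b\le\pi(S)f\le b^2$ contributes $O(\theta)$. This is why only $\log K$ appears.

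\section{Conditional Mixing for Langevin Monte Carlo and the Proximal Sampler}

We introduce the algorithms in Section~\ref{sec:prelim}, give upper bounds in Section~\ref{sec:rates} and the lower bound in Section~\ref{sec:lower}, and treat Gaussian mixtures in Section~\ref{sec:app}.

\subsection{Preliminaries}\label{sec:prelim}

We assume that $V\in C^2(\R^d)$ and $\|\nabla^2V\|\le L$, and we set $\tau=1/(2L)$. The initial law $\mu_0$ has a finite second moment. We let $K_0\ge\KL(\mu_0\|\pi)$ and $R_0\ge\log(1+\chi^2(\mu_0\|\pi))$. The number $R_0$ is needed only under the Poincar\'e inequality.

\textbf{Langevin Monte Carlo.} Let $(P_t)$ be the semigroup of the Langevin diffusion, whose generator is $\mathcal L=\Delta-\nabla V\cdot\nabla$. LMC with step size $h$ is interpolated by
\[
Z_t=Z_{kh}-(t-kh)\nabla V(Z_{kh})+\sqrt2\,(W_t-W_{kh}),\qquad t\in[kh,(k+1)h],
\]
where $W$ is a Brownian motion and $Z_0\sim\mu_0$. Let $\mu_t$ be the law of $Z_t$. As in \cite{BCESZ,CWZZ}, the output after $T$ steps has law $\bar\mu^{\rm LMC}_T=\frac1{Th}\int_0^{Th}\mu_t\dd t$.

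\textbf{Proximal sampler.} From $X_k$, draw $Y_k\sim\cN(X_k,\tau I)$. Then draw $X_{k+1}$ from the density proportional to $\exp(-V(x)-|x-Y_k|^2/(2\tau))$, whose potential has Hessian between $LI$ and $3LI$. This defines a kernel $P_{\rm prox}$ that is reversible for $\pi$. The output has law $\bar\mu_T^{\rm prox}=\frac1T\sum_{k=0}^{T-1}\mu_0P_{\rm prox}^k$.

\textbf{Local functional inequalities.} We use the normalization of \cite{CWZZ}.

\begin{definition}
The measure $\pi$ satisfies $\LSI_S(\alpha)$ if $\alpha\Ent_{\pi|S}[u]\le\E_{\pi|S}[|\nabla u|^2/u]$ for all bounded $u\in C^1(\R^d)$ with $\inf u>0$. It satisfies $\PI_S(\alpha)$ if $\alpha\Var_{\pi|S}[u]\le\E_{\pi|S}|\nabla u|^2$ for all bounded $u\in C^1(\R^d)$. In both cases $\kappa=\max\{1,L/\alpha\}$.
\end{definition}

No convexity or boundary regularity of $S$ is required.

\textbf{Fisher information.} Let $\FI(\mu\|\pi)=\int|\nabla\log(\mu/\pi)|^2\dd\mu$. We use the following result only as an a priori estimate. At our step sizes its right side need not be small.

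\begin{proposition}[{\cite[Theorem 2]{BCESZ}}]\label{prop:fi}
If $h<1/(6L)$, then $\frac1{Th}\int_0^{Th}\FI(\mu_t\|\pi)\dd t\le\frac{2K_0}{Th}+8L^2dh$.
\end{proposition}

\subsection{Rates of convergence}\label{sec:rates}

The first lemma connects the local inequalities with Theorem~\ref{thm:residual}. Proofs omitted from this subsection are in Appendix~\ref{app:rates}.

\begin{lemma}\label{lem:smooth}
Let $P$ be $P_\tau$ or $P_{\rm prox}$. With $Q=P$ and $A=4\kappa$, $\LSI_S(\alpha)$ implies \eqref{eq:L}, and $\PI_S(\alpha)$ implies \eqref{eq:P}.
\end{lemma}

\subsubsection{Conditional mixing of LMC}

LMC does not preserve $\pi$, so we measure how far the exact diffusion moves its output. We also need to bound the divergence of the output from $\pi$. Neither estimate uses an isoperimetric assumption.

\begin{lemma}\label{lem:move}
If $\gamma=Lh\le1/30$, then
\[
\TV\big(\bar\mu_T^{\rm LMC},\bar\mu_T^{\rm LMC}P_\tau\big)\le C\Big(\frac1{\gamma T}+\gamma\sqrt d\log\frac1\gamma+\sqrt{\frac{\gamma K_0}T}\Big).
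\]
\end{lemma}

\begin{lemma}\label{lem:div}
If $\gamma=Lh\le1/30$ and $f=\mathrm d\bar\mu_T^{\rm LMC}/\mathrm d\pi$, then
\[
\KL(\bar\mu_T^{\rm LMC}\|\pi)\le2K_0+C\gamma^2dT,\qquad \log\int f^{4/3}\dd\pi\le R_0+C\gamma^2dT .
\]
\end{lemma}

\begin{theorem}\label{thm:lmc}
Run LMC with $h=\frac1{30L}\min\{(T\sqrt d)^{-1/2},((1+K_0)T)^{-1/3}\}$. Put
\[
\Lambda=\log\big(edT(1+K_0)\big),\qquad r_T=\frac{d^{1/4}}{T^{1/2}}+\frac{K_0^{1/3}}{T^{2/3}}.
\]
\begin{enumerate}
\item[(i)] For every $S$ with $\LSI_S(\alpha)$, we have $\Err_S(\bar\mu_T^{\rm LMC})\le C\kappa\Lambda^2r_T$.
\item[(ii)] For every $S$ with $\PI_S(\alpha)$, we have $\Err_S(\bar\mu_T^{\rm LMC})\le C\kappa\Lambda(R_0+\sqrt d+\Lambda)\,r_T$.
\end{enumerate}
\end{theorem}

\begin{proof}
With this step size, Lemma~\ref{lem:move} allows $r=C\Lambda r_T$, and $\gamma^2dT\le\sqrt d$. Apply Theorem~\ref{thm:residual} with $P=P_\tau$, using Lemmas~\ref{lem:smooth} and~\ref{lem:div}. Since $\theta=4\kappa r\ge T^{-1/2}$, the logarithms in that theorem are at most $C\Lambda$.
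\end{proof}

Part (i) gives the second row of Table~\ref{tab}. In part (ii) we may take $K_0=R_0$, so that $\tilde O(\kappa^2\sqrt d\,(R_0+\sqrt d)^2/(\delta\varepsilon)^2)$ steps suffice. For $\delta=\varepsilon$, the bound of \cite[Corollary 2]{CWZZ} is of order $d^2\chi^2(\mu_0\|\pi)^2/(\alpha^2\varepsilon^{12})$.

The Fisher information route also extends to $\PI_S(\alpha)$: applying the Poincar\'e inequality to $\sqrt f$, as in \cite{GLWY}, recovers the total variation bound in \eqref{eq:fi-route} up to a constant. Compared with that variant, part (ii) is better in $\varepsilon$ but worse in the dimension and the initialization.

\subsubsection{Conditional mixing of the proximal sampler}

The proximal sampler has no bias, and it attains the rate $1/T$.

\begin{theorem}\label{thm:prox}
Let $T\ge1$.
\begin{enumerate}
\item[(i)] For every $S$ with $\LSI_S(\alpha)$, we have $\displaystyle\Err_S(\bar\mu_T^{\rm prox})\le\frac{C\kappa}T\log\Big(e+\frac{(1+K_0)T}\kappa\Big)$.
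\item[(ii)] For every $S$ with $\PI_S(\alpha)$, we have $\displaystyle\Err_S(\bar\mu_T^{\rm prox})\le\frac{C\kappa}T\Big(R_0+\log\Big(e+\frac T\kappa\Big)\Big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $P=P_{\rm prox}$ and $\mu=\bar\mu_T^{\rm prox}$. Then $\mu-\mu P=(\mu_0-\mu_0P^T)/T$, so we may take $r=1/T$. Data processing and convexity give $\KL(\mu\|\pi)\le K_0$ and $\int f^2\dd\pi\le e^{R_0}$, hence $\int f^{4/3}\dd\pi\le e^{R_0}$. Apply Lemma~\ref{lem:smooth} and Theorem~\ref{thm:residual}.
\end{proof}

To count gradient queries, we use the following special cases of two recent results.

\begin{proposition}\label{prop:inner}
Let $d\ge2$, let $U\in C^2(\R^d)$ satisfy $\frac13I\preceq\nabla^2U\preceq I$, let a point $x_0$ be given, and let $0<\zeta<1/4$. One can sample within total variation distance $\zeta$ of the law proportional to $e^{-U}$ at either of the following costs.
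\begin{enumerate}
\item[(a)] If $|\nabla U(x_0)|^2\le d/3$, an expected $O\big((d+\log(d/\zeta))^{1/5}\log^{13/2}(d/\zeta)\big)$ gradient queries \cite[Theorem 1.1]{CCLZ}.
\item[(b)] For each fixed $\eta>0$, at most $C_\eta(d+\zeta^{-1}+|\nabla U(x_0)|^2)^\eta$ gradient queries \cite{Guo}.
\end{enumerate}
\end{proposition}

\begin{corollary}\label{cor:queries}
Let $d\ge2$ and $\delta,\varepsilon\in(0,1)$. Given $L,\alpha,K_0$ and a sample from $\mu_0$, one can produce a sample whose law is $(\delta,\varepsilon)$-mixed on every $S$ with $\LSI_S(\alpha)$, using $\tilde O(\kappa d^{1/5}/(\delta\varepsilon))$ gradient queries in expectation. Alternatively, for each fixed $\eta>0$, one can use at most
\[
C_\eta\,\frac{\kappa}{\delta\varepsilon}\Big(\frac{\kappa(d+K_0)}{\delta\varepsilon}\Big)^{\eta}
\]
gradient queries.
\end{corollary}

In particular, if $K_0$ is polynomial in $d$ and $\kappa,\delta,\varepsilon$ are fixed, conditional mixing takes $d^{o(1)}$ queries. The third row of Table~\ref{tab} is at least $K_0$, however small $\mathsf q$ is.

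\subsection{A matching lower bound}\label{sec:lower}

The algorithms above are not told $S$, and their guarantees hold for all admissible sets at once. We show that every algorithm with this property pays $\kappa/(\delta\varepsilon)$. Let $\mathrm H^2(\mu,\nu)=\frac12\int(\sqrt{\mathrm d\mu}-\sqrt{\mathrm d\nu})^2$. Since $\mathrm H^2\le\min\{\TV,\KL\}$, a lower bound for $\mathrm H^2$ applies to both of the other distances.

\begin{theorem}\label{thm:lower}
Let $\ell=\lceil\log_2(\kappa/(\delta\varepsilon))\rceil$ with $\kappa\ge1$, and suppose that
\[
0<\delta\le1/16,\qquad 0<\varepsilon\le10^{-6}\ell^{-2},\qquad\kappa\ge10^4\ell^4,\qquad d\ge\ell+1.
\]
There is a Gaussian $\pi_0$ on $\R^d$ with the following property. Consider a randomized adaptive algorithm that knows $\pi_0$ and queries $(V,\nabla V)$. Suppose that for every $V\in C^2$ with $\|\nabla^2V\|\le1$ and $\mathrm d\pi_0/\mathrm d\pi\le2$, and every $S$ with $\LSI_S(1/\kappa)$, its output law $\mu$ satisfies
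\[
\mu(S)\le\delta\qquad\text{or}\qquad\mathrm H^2(\mu|S,\pi|S)\le\varepsilon .
\]
Then on some such $V$ it makes at least $c\kappa/(\delta\varepsilon\ell^4)$ queries in expectation.
\end{theorem}

The proof, in Appendix~\ref{app:lower}, hides a deep well in one orthant of a Gaussian. The set $S$ consists of a region of mass about $\delta$ and a thin slice of the well. The slice is thin enough to preserve the LSI, but heavy enough that missing it costs more than $\varepsilon$.

In this parameter range, Corollary~\ref{cor:queries} and Theorem~\ref{thm:lower} show that the query complexity is $\tilde\Theta(\kappa/(\delta\varepsilon))$ in dimension $\ell+1$. In higher dimensions, with $K_0$ polynomial in $d$, they determine it up to a subpolynomial factor.

\textbf{On KL divergence.} The dependence on $K_0$ in Theorems~\ref{thm:lmc}(i) and~\ref{thm:prox}(i) cannot hold in KL divergence. Take $V=|x|^2/2$, $S=\R^d$ and $\mu_0=\cN(m,I)$, with $K_0=|m|^2/2$. The first of the $T$ steps alone gives $\int|x|^2\dd\bar\mu_T\ge K_0/T$ for either algorithm. By \eqref{eq:grad} in Appendix~\ref{app:queries}, $\KL(\bar\mu_T\|\pi)\ge K_0/(4T)-d$, which is linear in $K_0$.

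\subsection{Application: Gaussian mixtures with a common covariance}\label{sec:app}

\textbf{Target distribution.} We revisit the first example of \cite{CWZZ} in the isotropic case. Let $\pi=\sum_{i=1}^nw_ip_i$ with $p_i=\cN(m_i,\sigma^2I)$, and let $D=\max_{i,j}|m_i-m_j|$. The Hessian of $V$ at $x$ is $\sigma^{-2}I$ minus $\sigma^{-4}$ times the posterior covariance of the component mean given $x$. Hence we may take $L=\sigma^{-2}(1+D^2/\sigma^2)$.

\textbf{Partition and local LSI.} The cells $S_i=\{w_ip_i\ge w_jp_j\text{ for all }j\}$ are convex polyhedra. Merging identical components and discarding null cells, they partition $\R^d$ up to a null set. On $S_i$ we have $w_ip_i\le\pi\le nw_ip_i$. The Bakry--\'Emery and Holley--Stroock criteria, recalled in Appendix~\ref{app:lower}, give $\LSI_{S_i}(2/(n\sigma^2))$.

\begin{corollary}
After $T=\tilde O(n^2(1+D^2/\sigma^2)/\varepsilon)$ steps, $\mu=\bar\mu_T^{\rm prox}$ is within total variation distance $\varepsilon$ of $\sum_i\mu(S_i)\,\pi|S_i$. The number of steps depends on $d$ and the weights only through $\log(1+K_0)$.
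\end{corollary}

\begin{proof}
The distance equals $\sum_i\Err_{S_i}(\mu)$. Apply Theorem~\ref{thm:prox}(i) with $\kappa\le n(1+D^2/\sigma^2)$.
\end{proof}

\section{Conditional Mixing for Reversible Chains on Finite States}

Let $P$ be reversible for a positive distribution $\pi$ on a finite set. The chain restricted to $S$ rejects all moves that leave $S$. Its Dirichlet form is
\[
\mathcal E_S(u,v)=\frac12\sum_{x,y\in S}\pi(x|S)P(x,y)(u(x)-u(y))(v(x)-v(y)).
\]

\begin{theorem}\label{thm:gibbs}
Let $\mu_0$ be arbitrary, $\bar\mu_T=\frac1T\sum_{k<T}\mu_0P^k$, $K=\log(1/\min_x\pi(x))$, and $\alpha\in(0,1]$.
\begin{enumerate}
\item[(i)] If $\alpha\Ent_{\pi|S}[u]\le\mathcal E_S(u,\log u)$ for all $u>0$, then $\Err_S(\bar\mu_T)\le\frac C{\alpha T}\log(e+(1+K)\alpha T)$.
\item[(ii)] If the restricted chain has spectral gap at least $\alpha$, then $\Err_S(\bar\mu_T)\le\frac C{\alpha T}(K+\log(e+\alpha T))$.
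\end{enumerate}
\end{theorem}

\begin{proof}
For $v=u$ or $v=\log u$, every edge contributes a nonnegative term to the full Dirichlet form. Hence $\pi(S)\mathcal E_S(u,v)\le\int(u-Pu)v\dd\pi$. This gives \eqref{eq:L} or \eqref{eq:P}, with $Q$ the identity and $A=1/\alpha$. Every density with respect to $\pi$ is at most $e^K$, and $\TV(\bar\mu_T,\bar\mu_TP)\le1/T$. Apply Theorem~\ref{thm:residual}.
\end{proof}

For the Gibbs sampler of \cite{CWZZ} on $\{0,1\}^d$, with energies in $[0,M]$, we have $K\le d\log2+M$. Theorem 1 of \cite{CWZZ} bounds a conditional $\chi^2$ divergence in terms of $\chi^2(\mu_0\|\pi)$, which can be exponential in $d$ for a deterministic start. The entropy dissipation bound of \cite{LMRRW} avoids this, and leads to $O(K/(\alpha\delta\varepsilon^2))$ steps for $(\delta,\varepsilon)$-mixing. Part (ii) saves a factor $1/\varepsilon$ up to a logarithm, and part (i) also replaces $K$ by $\log K$.

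\section{Conclusions}

In total variation, conditional mixing is faster than the Fisher information indicates. The error decays as $1/T$ up to a logarithm, and under a local LSI the initial divergence matters only logarithmically. The resulting cost $\kappa/(\delta\varepsilon)$ is nearly optimal.

Several questions remain. We do not know whether Theorem~\ref{thm:lmc} is optimal for LMC. Our lower bound uses nonconvex sets, and does not cover bounded $\kappa$ or constant $\varepsilon$. Faster algorithms may exist when $S$ is convex or known in advance.

\appendix

\section{Proof of Theorem~\ref{thm:residual}}\label{app:residual}

Since $\Err_S\le1$, we may assume $\theta\le1/2$. Note that $r\le\theta$. By reversibility $\mu P$ has density $Pf$, so $\int(f-Pf)_+\dd\pi\le r$. Let $p=\pi(S)$, and let $m\ge0$ be a median of $f$ under $\pi|S$. Markov's inequality gives $m\le2/p$.

\textbf{Step 1: truncations are nearly stationary.} This is a form of Kato's inequality. For $a\in\R$ and $g=(f-a)_+$, Jensen's inequality gives $Pg\ge(Pf-a)_+$. Therefore $g-Pg\le(f-Pf)_+$. As $g-Pg$ has mean zero, $\|g-Pg\|_{L^1(\pi)}\le2r$.

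For $a<b$, let $f_{a,b}=a+(f-a)_+-(f-b)_+$ be the truncation of $f$ to $[a,b]$. Then $u=f_{a,b}$ satisfies $\|u-Pu\|_{L^1(\pi)}\le4r$. Using again that $u-Pu$ has mean zero, we obtain for every bounded $\phi$
\begin{equation}\label{eq:kato}
\int(u-Qu)_+\dd\pi=\int(Qu-u)_+\dd\pi\le2r,\qquad \int(u-Pu)\phi\dd\pi\le2r(\sup\phi-\inf\phi).
\end{equation}

\textbf{Step 2: a weak-type bound.} Assume \eqref{eq:P}. For $k>0$ let $u=f_{m-k,m+k}$. Since $|u-Qu|\le2k$, \eqref{eq:P} and \eqref{eq:kato} give
\[
p\Var_{\pi|S}[u]\le2p\Var_{\pi|S}[Qu]+2\int(u-Qu)^2\dd\pi\le8Akr+16kr\le24k\theta .
\]
The number $m$ is a median of $u$ under $\pi|S$, and a median lies within one standard deviation of the mean. Hence $\int_S(u-m)^2\dd\pi\le48k\theta$, which implies
\[
\pi\big(S\cap\{|f-m|\ge k\}\big)\le\min\{p,48\theta/k\}.
\]
Let $M\ge2/p$. Since $f\ge0$ and $0\le m\le M$, we have $|f-m|\le\min\{|f-m|,M\}+(f-M)_+$. Also,
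\[
\Err_S(\mu)=\frac12\int_S\Big|f-\frac{\mu(S)}p\Big|\dd\pi\le\int_S|f-m|\dd\pi .
\]
Integrating the weak-type bound over $k\in(0,M)$ yields
\begin{equation}\label{eq:bulk}
\Err_S(\mu)\le48\theta\Big(1+\log\frac{pM}\theta\Big)+\int_S(f-M)_+\dd\pi .
\end{equation}

\textbf{Step 3: proof of (ii).} Take $M=2e^{3R}/(p\theta^3)$, which is admissible because $R\ge0$. The last term of \eqref{eq:bulk} is at most $M^{-1/3}\int f^{4/3}\dd\pi\le\theta$. This proves (ii).

\textbf{Step 4: proof of (i).} Assume \eqref{eq:L}. For $j\ge1$ put $b_j=(4/p)\exp(2^j)$. Fix $j$, and let $u=f_{1/p,\,b_{j+1}}$ and $v=Qu$. The oscillation of $\log u$ is at most $\log4+2^{j+1}\le3\cdot2^j$. By \eqref{eq:L} and \eqref{eq:kato},
\[
\int_S\Big(v\log\frac v{\bar v}-v+\bar v\Big)\dd\pi=p\Ent_{\pi|S}[v]\le6\cdot2^j\theta,\qquad\text{where }\bar v=\E_{\pi|S}v .
\]
Since $u\le f+1/p$, \eqref{eq:kato} also gives $p\bar v\le\int_Su\dd\pi+2r\le4$. The integrand above is nonnegative. On $\{v>b_j\}$ it is at least $(2^j-1)v\ge2^{j-1}v$. Thus $\int_S(v-b_j)_+\dd\pi\le12\theta$, and one more use of \eqref{eq:kato} gives
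\begin{equation}\label{eq:band}
\int_S\big[(f-b_j)_+-(f-b_{j+1})_+\big]\dd\pi=\int_S(u-b_j)_+\dd\pi\le14\theta .
\end{equation}
Let $J=\lceil\log_2((2+K)/\theta)\rceil$. Since $\int f(\log f)_+\dd\pi\le K+1$ and $\log b_J\ge2^J$, we have $\int(f-b_J)_+\dd\pi\le\theta$. Summing \eqref{eq:band} over $1\le j<J$ gives
\[
\int_S(f-b_1)_+\dd\pi\le14J\theta .
\]
Finally, applying \eqref{eq:L} to $1+su$ and letting $s\to0$ gives \eqref{eq:P} with constant $2A$. We may therefore use \eqref{eq:bulk} with $2\theta$ in place of $\theta$ and $M=b_1=4e^2/p$. This proves (i). \qed

\section{Proofs of results in Section~\ref{sec:rates}}\label{app:rates}

In this appendix $b=\nabla V$.

\subsection{Smoothing: proof of Lemma~\ref{lem:smooth}}

The Langevin semigroup has curvature at least $-L$. Its reverse Poincar\'e and reverse log-Sobolev inequalities \cite[Theorems 4.7.2 and 5.5.2]{BGL} state that, with $c_t=(1-e^{-2Lt})/L$,
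\begin{equation}\label{eq:reverse}
c_t|\nabla P_tu|^2\le P_t(u^2)-(P_tu)^2,\qquad \frac{c_t}2\,\frac{|\nabla P_tu|^2}{P_tu}\le P_t(u\log u)-P_tu\log P_tu .
\end{equation}
They extend from smooth data to our setting by approximation. For $t\le\tau$ we have $c_t\ge t$.

The kernel $P=P_{\rm prox}$ satisfies the same inequalities with constant $\tau$. Indeed, $Pu(x)=\E\,w(x+\sqrt\tau\xi)$, where $\xi\sim\cN(0,I)$ and $w(y)=\E[u(X_{k+1})\mid Y_k=y]$. Apply the case of \eqref{eq:reverse} for the heat semigroup, where $c_t=2t$, at time $\tau/2$ to $w$. Then bound $\E w^2$ by $P(u^2)$ and $\E[w\log w]$ by $P(u\log u)$ using Jensen's inequality.

Let $P$ be either kernel. For convex $\Phi$, invariance of $\pi$ gives
\[
\int\big[P\Phi(u)-\Phi(Pu)\big]\dd\pi=\int\big[\Phi(u)-\Phi(Pu)\big]\dd\pi\le\int\Phi'(u)(u-Pu)\dd\pi .
\]
Taking $\Phi(s)=s^2$ and $\Phi(s)=s\log s$, and using $2/\tau=4L$, we get
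\[
\int|\nabla Pu|^2\dd\pi\le4L\int(u-Pu)u\dd\pi,\qquad\int\frac{|\nabla Pu|^2}{Pu}\dd\pi\le4L\int(u-Pu)\log u\dd\pi .
\]
Restrict the integrals on the left to $S$ and apply the local inequality to $Pu$. \qed

\subsection{Approximate stationarity of LMC: proof of Lemma~\ref{lem:move}}

Write $\bar\mu=\bar\mu_T^{\rm LMC}$. Convolving $V$ with a Gaussian of vanishing variance preserves $L$ and changes $V$ and $\nabla V$ by $o(1)$ uniformly. The initial divergence then converges, and $\bar\mu$ and $\bar\mu P_\tau$ converge in total variation by Girsanov's theorem. So we may assume that $V$ is smooth, with bounded derivatives of every order at least two.

Let $\avg$ denote the average over $t\in[0,Th]$, and put $B=Ld+K_0/(Th)$. For $t=kh+s$ with $0<s\le h$, write
\[
X=Z_{kh},\qquad Y=X-s\,b(X),\qquad Z_t=Y+\sqrt{2s}\,\xi,
\]
where $\xi\sim\cN(0,I)$ is independent of $X$. For a Lebesgue density $\nu$, let $J(\nu)=\int|\nabla\nu|^2/\nu$ and $\mathcal H(\nu)=-\int\nu\log\nu$. All $\mu_t$ have finite second moments and finite entropy.

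\textbf{Step 1: a priori bounds.} Integration by parts gives $\FI(\mu_t\|\pi)=J(\mu_t)+\E|b(Z_t)|^2-2\E\Delta V(Z_t)$. Moreover $(1-\gamma)|b(X)|\le|b(Z_t)|+L\sqrt{2h}|\xi|$. Proposition~\ref{prop:fi} therefore implies
\begin{equation}\label{eq:apriori}
\avg J(\mu_t)+\avg\E|b(X)|^2\le CB .
\end{equation}
For $0\le v\le s$, let $\nu_v$ be the density of $Y+\sqrt{2v}\,\xi$. De Bruijn's identity gives
\[
I_t:=\int_0^sJ(\nu_v)\dd v=\mathcal H(\mu_t)-\mathcal H(\nu_0).
\]
The map $x\mapsto x-sb(x)$ is a diffeomorphism whose Jacobian determinant is at least $(1-\gamma)^d$. Hence $\mathcal H(\nu_0)\ge\mathcal H(\mu_{kh})-2Lhd$. The interpolation satisfies $\partial_t\mu_t=\Delta\mu_t+\nabla\cdot(\mu_t\,\E[b(X)\mid Z_t=\cdot\,])$, as in \cite{VW}. Consequently
\[
\frac{\mathrm d}{\mathrm dt}\mathcal H(\mu_t)=J(\mu_t)+\E\langle b(X),\nabla\log\mu_t(Z_t)\rangle\le\frac32J(\mu_t)+\frac12\E|b(X)|^2 .
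\]
Thus $I_t$ is at most $2Lhd$ plus the integral of the last expression over $[kh,(k+1)h]$. By \eqref{eq:apriori},
\begin{equation}\label{eq:It}
\avg I_t\le ChB .
\end{equation}

\textbf{Step 2: the drift error against a vector field.} Let $a:\R^d\to\R^d$ be smooth, with $|a|\le G_1$ and $\|\nabla a\|_{\rm HS}\le G_2$, where $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm. Define $D(a)=\avg\E\langle b(Z_t)-b(X),a(Z_t)\rangle$. We claim that
\begin{equation}\label{eq:weak}
|D(a)|\le CL\Big(h\sqrt B\,G_1+\min\big\{\sqrt{hd}\,G_1,\ h\sqrt d\,G_2\big\}\Big).
\end{equation}
Since $|b(Y)-b(X)|\le Lh|b(X)|$, replacing $b(X)$ by $b(Y)$ costs at most $CLh\sqrt B\,G_1$. It remains to bound $\E\langle b(Z_t)-b(Y),a(Z_t)\rangle$. Its absolute value is at most $L\sqrt{2hd}\,G_1$, which gives the first entry of the minimum.

For the second entry, put
\[
a_v(x)=\E\,a\big(x+\sqrt{2(s-v)}\,\xi\big),\qquad F(v)=\int\langle b,a_v\rangle\,\nu_v\dd x .
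\]
The quantity to be bounded is $F(s)-F(0)$. We have $\partial_v\nu_v=\Delta\nu_v$ and $\partial_va_v=-\Delta a_v$. After one integration by parts in each term, the terms containing the undifferentiated $b$ cancel, and
\[
F'(v)=\int\langle\nabla^2V,\nabla a_v\rangle_{\rm HS}\,\nu_v\dd x-\int\langle\nabla\nu_v,\nabla^2V\,a_v\rangle\dd x .
\]
The field $a_v$ obeys the same bounds as $a$, and $\|\nabla^2V\|_{\rm HS}\le L\sqrt d$. So $|F'(v)|\le L\sqrt d\,G_2+LG_1\sqrt{J(\nu_v)}$, and
\[
|F(s)-F(0)|\le Lh\sqrt d\,G_2+LG_1\sqrt{hI_t}.
\]
Averaging over $t$ and using \eqref{eq:It} proves \eqref{eq:weak}.

\textbf{Step 3: derivatives of the semigroup.} Let $\phi\in C_c^\infty(\R^d)$ with $|\phi|\le1$, and put $u_\lambda=P_\lambda\phi$ for $0<\lambda\le\tau$. By \eqref{eq:reverse}, $|\nabla u_\lambda|\le\lambda^{-1/2}$. Summing the same inequality over coordinates gives $\|\nabla P_vg\|_{\rm HS}\le v^{-1/2}\sup|g|$ for every bounded vector field $g$ and $v\le\tau$.

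Since $\partial_\lambda\nabla u_\lambda=\mathcal L\nabla u_\lambda-\nabla^2V\,\nabla u_\lambda$, Duhamel's formula reads
\[
\nabla u_\lambda=P_{\lambda/2}\nabla u_{\lambda/2}-\int_0^{\lambda/2}P_v\big(\nabla^2V\,\nabla u_{\lambda-v}\big)\dd v .
\]
Differentiating once more,
\[
\|\nabla^2u_\lambda\|_{\rm HS}\le\frac2\lambda+L\sqrt{\frac2\lambda}\int_0^{\lambda/2}\frac{\mathrm dv}{\sqrt v}=\frac2\lambda+2L\le\frac3\lambda .
\]

\textbf{Step 4: conclusion.} It\^o's formula along the interpolation gives
\[
\frac{\E u_\lambda(Z_{Th})-\E u_\lambda(Z_0)}{Th}=\int\mathcal Lu_\lambda\dd\bar\mu+D(\nabla u_\lambda).
\]
The left side has absolute value at most $2/(Th)$. Integrate over $\lambda\in(0,\tau)$, use $\int_0^\tau\mathcal Lu_\lambda\dd\lambda=P_\tau\phi-\phi$, and apply \eqref{eq:weak} with $G_1=\lambda^{-1/2}$ and $G_2=3/\lambda$. This yields
\[
\Big|\int(P_\tau\phi-\phi)\dd\bar\mu\Big|\le\frac{2\tau}{Th}+CL\Big(h\sqrt{B\tau}+\int_0^h\sqrt{\frac{hd}\lambda}\dd\lambda+\int_h^\tau\frac{h\sqrt d}\lambda\dd\lambda\Big).
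\]
Here $2\tau/(Th)=1/(\gamma T)$ and $Lh\sqrt{B\tau}\le\gamma\sqrt d+\sqrt{\gamma K_0/T}$. The two integrals contribute at most $C\gamma\sqrt d\log(1/\gamma)$. Taking the supremum over $\phi$ completes the proof. \qed

\subsection{Divergence of LMC: proof of Lemma~\ref{lem:div}}

Let $\mathbf P$ be the law on $[0,Th]$ of the Langevin diffusion $X$ started from $\pi$ and driven by $W$. Let $\mathbf Q$ be the law of the LMC interpolation started from $\mu_0$. Write $t_-=h\lfloor t/h\rfloor$ and
\[
e_t=b(X_t)-b(X_{t_-}),\qquad\mathcal A=\int_0^{Th}|e_t|^2\dd t,\qquad D=\exp\Big(\frac1{\sqrt2}\int_0^{Th}\langle e_t,\mathrm dW_t\rangle-\frac{\mathcal A}4\Big).
\]
We first show that
\begin{equation}\label{eq:expA}
\E_{\mathbf P}\,e^{14\mathcal A}\le e^{C\gamma^2dT}.
\end{equation}
The Lipschitz bound on $b$ and the equation for $X$ give $\mathcal A\le2\gamma^2\mathcal G+4L^2\mathcal W$, where
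\[
\mathcal G=\int_0^{Th}|b(X_t)|^2\dd t,\qquad\mathcal W=\int_0^{Th}|W_t-W_{t_-}|^2\dd t .
\]
By Girsanov's theorem and It\^o's formula, the density of $\mathbf P$ relative to Brownian motion with generator $\Delta$, started from Lebesgue measure, is
\[
\sqrt{\pi(X_0)\pi(X_{Th})}\,\exp\Big(\frac12\int_0^{Th}\Delta V(X_t)\dd t-\frac{\mathcal G}4\Big).
\]
The heat semigroup is a contraction on $L^2(\mathrm dx)$ and $\|\sqrt\pi\|_{L^2(\mathrm dx)}=1$. Hence $\E_{\mathbf P}e^{\mathcal G/4}\le e^{\gamma dT/2}$. Since $224\gamma^2<1/4$, Jensen's inequality gives $\E_{\mathbf P}e^{56\gamma^2\mathcal G}\le e^{112\gamma^3dT}$. Independence across steps, and Jensen's inequality in time within each step, give $\E e^{112L^2\mathcal W}\le(1-224\gamma^2)^{-dT/2}$. Now \eqref{eq:expA} follows from the Cauchy--Schwarz inequality.

In particular Novikov's condition holds, and $\mathrm d\mathbf Q/\mathrm d\mathbf P=f_0(X_0)D$ with $f_0=\mathrm d\mu_0/\mathrm d\pi$. The variable $D^8e^{-14\mathcal A}$ is a stochastic exponential, so its mean is at most one. By Cauchy--Schwarz, $\E_{\mathbf P}D^4\le(\E_{\mathbf P}e^{14\mathcal A})^{1/2}\le e^{C\gamma^2dT}$. H\"older's inequality gives
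\[
\E_{\mathbf P}\big(f_0(X_0)D\big)^{4/3}\le\Big(\int f_0^2\dd\pi\Big)^{2/3}(\E_{\mathbf P}D^4)^{1/3}\le e^{R_0+C\gamma^2dT}.
\]
Next, $\KL(\mathbf Q\|\mathbf P)=\KL(\mu_0\|\pi)+\frac14\E_{\mathbf Q}\mathcal A$ is finite, because $\mu_0$ has a finite second moment. The variational formula for KL divergence gives
\[
\KL(\mathbf Q\|\mathbf P)\le K_0+\E_{\mathbf Q}\log D\le K_0+\tfrac14\KL(\mathbf Q\|\mathbf P)+\tfrac14\log\E_{\mathbf P}D^4 .
\]
Thus $\KL(\mathbf Q\|\mathbf P)\le2K_0+C\gamma^2dT$. Both bounds pass to each $\mu_t$ by data processing, and to their average by convexity. \qed

\subsection{Query complexity: proof of Corollary~\ref{cor:queries}}\label{app:queries}

Smoothness gives $-V(x)+\langle v,b(x)\rangle\le-V(x-v)+L|v|^2/2$, so $\E_\pi e^{\langle v,b\rangle}\le e^{L|v|^2/2}$. Averaging over $v\sim\cN(0,I/(2L))$ gives $\E_\pi e^{|b|^2/(4L)}\le2^{d/2}$. By the variational formula for KL divergence, every $\mu$ satisfies
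\begin{equation}\label{eq:grad}
\int|b|^2\dd\mu\le4L\big(\KL(\mu\|\pi)+d\big).
\end{equation}
Along the exact proximal chain we therefore have
\[
\E|b(Y_k)|^2\le2\E|b(X_k)|^2+2L^2\tau d\le9L(K_0+d).
\]

By Theorem~\ref{thm:prox}(i), some $T\le C\frac\kappa{\delta\varepsilon}\log\big(e+\frac{1+K_0}{\delta\varepsilon}\big)$ gives $\Err_S(\bar\mu_T^{\rm prox})\le\delta\varepsilon/2$ for all admissible $S$. Put $\zeta=\delta\varepsilon/(8T)$ and $G=9(K_0+d)/\zeta$.

The implemented chain stops and returns $Y_k$ if $|b(Y_k)|^2>LG$. Otherwise it draws $X_{k+1}$ to accuracy $\zeta$ by Proposition~\ref{prop:inner}, after rescaling space by $\sqrt{3L}$. The rescaled potential has squared gradient at most $G/3$ at the point corresponding to $Y_k$. Sampler (b) can start there. For sampler (a), we first take $O(\log G)$ gradient descent steps.

Couple the exact and implemented chains for as long as they agree. At each step they separate with probability at most $2\zeta$: at most $\zeta$ from stopping, by Markov's inequality for the exact chain, and at most $\zeta$ from the inner sampler. A similar comparison along the exact chain appears in \cite{Guo}. The output laws thus differ by at most $2T\zeta=\delta\varepsilon/4$ in total variation, so the implemented output has $\Err_S\le\delta\varepsilon$. Multiplying the cost per step by $T$, and using a smaller exponent $\eta$ in sampler (b), gives the two bounds. \qed

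\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use three standard facts \cite{BGL}, stated in our normalization.
\begin{itemize}
\item A $\rho$-strongly log-concave measure on a convex set satisfies an LSI with constant $2\rho$ (Bakry--\'Emery).
\item Multiplying a density by a function with values in $[a_1,a_2]$ decreases the LSI constant by a factor of at most $a_2/a_1$ (Holley--Stroock).
\item Pushing a measure forward by a $\Lambda$-Lipschitz map decreases the LSI constant by a factor of at most $\Lambda^2$.
\end{itemize}
We also use $\TV\le\sqrt{2\mathrm H^2}$.

\textbf{Parameters.} Set
\[
w=12\ell,\qquad\sigma=24\ell^2,\qquad M=\frac\kappa{5\sigma^2}\ge3,\qquad j=\Big\lfloor\log_2\frac1{16\delta}\Big\rfloor .
\]
Let $n$ be the largest integer for which $a:=M2^{j-n}>64\varepsilon$. Then $a\le128\varepsilon<1$, and the hypotheses imply
\begin{equation}\label{eq:n}
j<n\le\ell,\qquad n\ge10,\qquad2^n\ge\frac M{4096\,\delta\varepsilon}.
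\end{equation}
Write points as $(x,y,z)\in\R^n\times\R\times\R^{d-n-1}$. Let $\pi_0=\cN(0,\sigma^2I_n)\otimes\cN(0,I_{d-n})$, with potential $V_0$.

\textbf{The potentials.} For $v\in\{\pm1\}^n$, define
\[
O_v=\{v_ix_i>0\text{ for all }i\},\qquad K_v=\{v_ix_i\ge w\text{ for all }i\}.
\]
The sets $O_v$ are disjoint, and $\pi_0(O_v)=2^{-n}$. Since $w/\sigma=1/(2\ell)$ and the standard normal density is at most $0.4$,
\[
\pi_0(K_v)\ge2^{-n}(1-0.4/\ell)^n\ge2^{-n-1}.
\]
Put
\[
g(x)=\sum_{i=1}^n(1-v_ix_i/w)_+^3,\qquad\psi(x)=(1-g(x))_+^3,\qquad V_v=V_0-(n\log2)\,\psi .
\]
The function $\psi$ is $C^2$, takes values in $[0,1]$, and equals $1$ on $K_v$. Both $\psi$ and $\nabla\psi$ vanish outside $O_v$. Where $g<1$, we have $|\nabla g|\le3/w$ and $\|\nabla^2g\|\le6/w^2$. Hence $|\nabla\psi|\le9/w$ and $\|\nabla^2\psi\|\le72/w^2$. The $x$-block of $\nabla^2V_v$ has norm at most $\sigma^{-2}+1/2$, so $\|\nabla^2V_v\|\le1$.

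The corresponding target is $\pi_v=2^{n\psi}\pi_0/Z$ with $1\le Z\le2$, so $\mathrm d\pi_0/\mathrm d\pi_v\le2$. Thus $V_0$ and all the $V_v$ are admissible.

\textbf{The sets.} Let $\omega(x)=\min\{1,M2^{-n\psi(x)}\}$. This function is $1$-Lipschitz, because $9n\log2/w\le1$. It equals $1$ outside $O_v$, and it equals $\omega_0:=M2^{-n}=a2^{-j}<1$ on $K_v$. For a parameter $\lambda\in[0,1]$ to be chosen later, and $0\le i\le j$, define
\[
S_i=\big\{(x,y,z):\ v_kx_k>0\text{ for }k\le i,\quad0<y-\lambda(1-\omega(x))<\omega(x)\big\}.
\]
These sets decrease with $i$ and lie in $\{0<y<1\}$.

We claim that $\pi_v$ satisfies $\LSI_{S_i}(1/\kappa)$. The map
\[
\Phi(x,t,z)=\big(x,\ \lambda+(t-\lambda)\omega(x),\ z\big)
\]
is a $\sqrt3$-Lipschitz bijection from the convex set $C_i=\{v_kx_k>0\text{ for }k\le i,\ 0<t<1\}$ onto $S_i$. Its Jacobian determinant is $\omega(x)$. The pullback of $\pi_v|S_i$ has density, relative to $\pi_0|C_i$, proportional to
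\[
2^{n\psi}\,\omega\,e^{(t^2-y^2)/2}=\min\{2^{n\psi},M\}\,e^{(t^2-y^2)/2}\in[e^{-1/2},Me^{1/2}].
\]
The three facts above give an LSI constant of at least $2/(3eM\sigma^2)\ge1/\kappa$, as claimed.

\textbf{Their masses under the target.} Let $E=S_j\cap K_v$, and let $\beta\in(0.34,0.35)$ be the standard normal measure of $(0,1)$. On that interval the standard normal density lies in $[0.24,0.4]$. Since $2^{n\psi}\omega\le M$, with equality on $K_v$,
\[
\beta2^{-n}\le0.12\,M2^{-n}\le Z\pi_v(E)\le Z\pi_v(S_i\cap O_v)\le0.4\,M2^{-n}.
\]
The set $S_i\cap O_v$ does not depend on $i$, and $Z\pi_v(S_i\setminus O_v)=\beta(2^{-i}-2^{-n})$. Therefore $Z\pi_v(S_i)=\beta2^{-i}+m$ for a single number $m\in[0,0.4M2^{-n}]$. It follows that, for every $\lambda$,
\begin{equation}\label{eq:masses}
\pi_v(S_{i+1}|S_i)\ge\frac12\quad(i<j),\qquad\pi_v(E|S_j)\ge\frac{0.12\,a}{0.35+0.4\,a}\ge\frac a8 .
\end{equation}

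\textbf{An orthant that the algorithm misses.} Let $N$ be the expected number of queries on $V_0$, and let $\nu$ be the output law on $V_0$. Suppose for contradiction that $N+1\le2^{n-9}$.

Let $q_v$ be the probability that the run on $V_0$ queries a point of $O_v$. The orthants are disjoint, so $\sum_v(q_v+\nu(O_v))\le N+1$. Fix $v$ with $q_v+\nu(O_v)\le2^{-9}$, and let $\mu$ be the output law on $V_v$. With the same random seed, the runs on $V_0$ and $V_v$ coincide unless the former queries $O_v$. Hence
\[
\TV(\mu,\nu)\le2^{-9},\qquad\mu(O_v)\le2^{-9}.
\]
The set $E$ is the part of $K_v$ where $y$ lies in an open interval of length $\omega_0$, and $\lambda$ can place this interval anywhere in $(0,1)$. There are $\lfloor1/\omega_0\rfloor\ge1/(2\omega_0)$ disjoint placements. We can therefore fix $\lambda$ so that
\begin{equation}\label{eq:slice}
\mu(E)\le2^{-8}\omega_0 .
\end{equation}

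\textbf{The set $S_j$ receives enough mass.} The Gaussian $\pi_0$ satisfies an LSI on $\R^d$ with constant $2/\sigma^2\ge1/\kappa$. The guarantee for $V_0$ and $S=\R^d$ gives $\TV(\nu,\pi_0)\le\sqrt{2\varepsilon}$. Since $S_0$ contains $\{0<y<1\}\setminus O_v$,
\[
\mu(S_0)\ge\beta(1-2^{-n})-\sqrt{2\varepsilon}-2^{-9}\ge\frac14 .
\]
We show by induction that, for $0\le i\le j$,
\begin{equation}\label{eq:induct}
\mu(S_i)\ge\frac14\Big(\frac12-\sqrt{2\varepsilon}\Big)^i\ge2^{-i-3}>\delta .
\end{equation}
The second inequality holds because $2j\sqrt{2\varepsilon}\le1/2$, and the third holds by the choice of $j$. If \eqref{eq:induct} holds for some $i<j$, then the guarantee for $V_v$ and $S_i$ gives $\TV(\mu|S_i,\pi_v|S_i)\le\sqrt{2\varepsilon}$. By \eqref{eq:masses}, $\mu(S_{i+1}|S_i)\ge\frac12-\sqrt{2\varepsilon}$. This completes the induction.

\textbf{Conclusion.} By \eqref{eq:slice} and \eqref{eq:induct}, $\mu(E|S_j)\le2^{j-5}\omega_0=a/32$. Together with \eqref{eq:masses} and data processing, this gives
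\[
\mathrm H^2(\mu|S_j,\pi_v|S_j)\ge\frac12\Big(\sqrt{a/8}-\sqrt{a/32}\Big)^2=\frac a{64}>\varepsilon .
\]
Since $\mu(S_j)>\delta$, the guarantee fails on $S_j$, a contradiction. Therefore $N>2^{n-9}-1\ge2^{n-10}$. By \eqref{eq:n} and $M=\kappa/(2880\,\ell^4)$, this is at least $c\kappa/(\delta\varepsilon\ell^4)$. \qed

\end{document}
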